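# A Working Set Algorithm with Guaranteed Progress and Guaranteed Subproblem Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working set algorithm is useful when its subproblems are few and small. The BlitzWS theorem of Johnson and Guestrin (2018) controls their number, but not their size. We show that BlitzWS can be forced to select all but one of $m$ constraints when only one is active. We propose CushionWS, which has a convergence bound of the same form, for the same piecewise problems, together with a bound on the size of every subproblem. Suppose that about $k$ terms are nonlinear within distance $\tau$ of the solution or the starting point, and let $\kappa=2+D/\tau^2$, where $D$ is the initial gap. For the lasso, sparse logistic regression and support vector machines, CushionWS finds the exact solution after $O((\kappa^{1/3}+\sqrt{\kappa/k})\log\kappa)$ expected passes, using only subproblems of size $O(k)$. We assume nothing about conditioning or Lagrange multipliers. Among methods that search in the span of the features they have examined, the $\kappa^{1/3}$ term is necessary up to logarithmic factors.

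## 1 Introduction

A sparse model uses few of its features, and a support vector machine has few examples on its margin. Working set algorithms take advantage of this by solving subproblems in which most terms of the objective are dropped or linearized.

Johnson and Guestrin (2018) put this approach on a rigorous footing with BlitzWS. At iteration $t$, their algorithm keeps every term that changes piece inside a capsule-shaped region. Their main result (Theorems 4.1 and 4.2) states that for progress parameters $\xi_t\in(0,1]$ and subproblem tolerances $\epsilon_t\in[0,1)$, an initial suboptimality gap $D$ is reduced after $T$ iterations to at most
$$D\prod_{t=1}^T\bigl(1-(1-\epsilon_t)\xi_t\bigr).\tag{1}$$
When the gap is $\Delta$, the capsule has radius of order $\xi_t^{3/2}\sqrt\Delta$. Capsules of radius $\tau$ therefore solve the problem in $O(\kappa^{1/3})$ iterations, where $\kappa=2+D/\tau^2$.

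This theorem relates progress to the size of a region. The cost of a subproblem, however, depends on how many terms change piece in that region. That number depends on where the iterates go, and it can be nearly $m$ however simple the solution is.

We propose CushionWS, which closes this gap. It satisfies (1) up to a factor $4/3$, and it bounds the size of all subproblems using the structure at just two points, the solution and the starting point. For the lasso, the starting point plays no role. If at most $s\ge1$ dual constraints pass within distance $\gamma$ of the dual solution, CushionWS solves the lasso exactly with subproblems of size $O(s)$ and
$$\tilde O\Bigl(1+(D/\gamma^2)^{1/3}+\bigl(D/(s\gamma^2)\bigr)^{1/2}\Bigr)$$
expected passes over the data, where $\tilde O$ hides logarithmic factors. To our knowledge, this is the first guarantee of this kind for arbitrary design matrices.

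In §2 we explain the idea for a simple constrained problem, and in §3 we extend it to piecewise objectives. In §4 we define CushionWS, state the main theorem and compare it with prior work. We give a lower bound in §5 and conclude in §6. Proofs are in the appendices.

## 2 Small working sets for a simple constrained problem

We begin with the min-norm problem
$$\text{minimize } f(x)=\tfrac12\|x\|^2\quad\text{s.t.}\quad\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m.\tag{PMN}$$
Let $x^\star$ be its solution and $f^\star$ its value. For feasible $x$, let $d_i(x)$ be the distance from $x$ to the boundary of constraint $i$. We count nearby constraints with the *soft count*
$$N_\tau(x)=\sum_{i=1}^m e^{-d_i(x)/\tau}.\tag{2}$$
It is close to an ordinary count:
$$e^{-1}\,\#\{i:d_i(x)\le\tau\}\ \le\ N_\tau(x)\ \le\ \#\{i:d_i(x)<\tau\ln m\}+1.\tag{3}$$
As $\tau$ decreases to zero, $N_\tau(x^\star)$ decreases to the number of active constraints.

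### 2.1 Why line search produces large working sets

The line search of BlitzWS stops on the boundary of the feasible set, where many irrelevant constraints may meet.

**Proposition 2.1 (BlitzWS has no size guarantee).** *For each $m\ge3$ there is an instance of (PMN) with no redundant constraints, and a feasible start $y_0$, such that $D=9$ and $N_\tau(x^\star),N_\tau(y_0)\le2$ for $\tau=1/(4\ln m)$. On this instance, for every choice of progress parameters, BlitzWS with exact subproblem solutions selects at least $m-1$ constraints in one of its first two iterations.*

We prove this in Appendix A. By Corollary 4.4 below, CushionWS solves the same instance with subproblems of constant size.

### 2.2 Steering the iterates with cushions

Suppose $N_\tau(x^\star)\le k$, and let $\Delta$ be the current gap. We keep all the constraints and add a small exponential *cushion* to each:
$$F(x)=f(x)+\mu N_\tau(x),\qquad \mu=\Delta/(4k).$$
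At the solution, the cushions cost at most $\Delta/4$. On the other hand, any feasible $y$ with $F(y)\le f^\star+\Delta$ has $\mu N_\tau(y)\le\Delta$, so $N_\tau(y)\le4k$. Every good point for $F$ is thus nearly as uncrowded as the solution.

Near such a point only $O(k)$ constraints need exact treatment. The others contribute smooth cushions of small total curvature, which we handle with one linear term and a small random sample.

## 3 Cushions for piecewise objectives

### 3.1 Piecewise problem formulation

Following Johnson and Guestrin, we solve
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)=\psi(x)+\sum_{i=1}^m\phi_i(x).\tag{P}$$
All functions are proper, closed and convex, and $\psi$ is 1-strongly convex. Affine terms are absorbed into $\psi$. Each $\phi_i$ comes with a list of between $1$ and $p$ affine minorants, its *linear pieces*. A term with no linear subfunction may list any affine minorant.

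Let $d_i(x)\ge0$ be the largest radius of an open ball about $x$ on which $\phi_i$ equals one of its linear pieces. This function is 1-Lipschitz. We define $N_\tau$ by (2), and write $B(c,r)$ for a closed ball.

We start as BlitzWS does. The point $y_0$ has $f(y_0)<\infty$. The point $x_0$ minimizes $\psi$ plus one affine minorant of each $\phi_i$, with minimum value $L_0$. The initial gap is $D=f(y_0)-L_0>0$. The parameters $k\ge1$ and $\tau>0$ should satisfy
$$N_\tau(x^\star)\le k\qquad\text{and}\qquad N_\tau(y_0)\le k.\tag{4}$$
In §4.6 we remove the need to know $\tau$.

### 3.2 Hinge terms in machine learning

We call $\phi_i$ a *hinge* if, up to an affine function,
$$\phi_i(x)=G_i\max\{\langle a_i,x\rangle-b_i,\,0\},\qquad\|a_i\|=1,\quad G_i\in(0,\infty],$$
and all its linear pieces are listed. The value $G_i=\infty$ represents a linear constraint. A *hinge problem* is one in which all terms are hinges.

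The duals of the lasso and of sparse logistic regression are hinge problems. Each feature gives two mirrored constraints. Convexity of the exponential then gives $N_\tau(0)\le N_\tau(x^\star)$, so for $y_0=0$ the second condition in (4) follows from the first.

Support vector machines and $\ell_2$-regularized quantile regression are also hinge problems. For a support vector machine with examples of norm at most one, $N_\tau(0)\le1$ whenever $\tau\le1/\ln m$. The group lasso requires the general case.

### 3.3 Cushioned terms

Let $r=\tau/2$ for hinge problems and $r=\tau/(256p^2)$ otherwise.

**Lemma 3.1 (Cushions).** *For each $\mu>0$ there are closed convex functions $\hat\phi_i$ and* loads *$w_i:\mathbb R^n\to[0,\mu]$ with the following properties for every $c\in\mathbb R^n$.*

*(a) $\phi_i\le\hat\phi_i\le\phi_i+\mu e^{-d_i/\tau}$, and $\hat\phi_i$ is nondecreasing in $\mu$.*

*(b) $\hat\phi_i\ge\phi_i+w_i(c)/6$ on $B(c,2r)$.*

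*(c) If $w_i(c)<\mu$ and $\delta\in(0,1]$, there is a convex $s_i\le\hat\phi_i$ with $\Lambda_i$-Lipschitz gradient on $\mathbb R^n$ such that $\hat\phi_i\le s_i+\delta w_i(c)$ on $B(c,r)$. Here $\Lambda_i=w_i(c)/\tau^2$ for hinge problems and $\Lambda_i=w_i(c)/(\delta r^2)$ otherwise.*

We prove the lemma in Appendix B. For hinges the construction is explicit:
$$\mu_i=\min\{\mu,G_i\tau/2\},\qquad\hat\phi_i=\phi_i+\mu_ie^{-d_i/\tau},\qquad w_i(c)=\mu_ie^{-(d_i(c)-r)_+/\tau}.\tag{5}$$

A *pass* evaluates one of $d_i,\phi_i,\hat\phi_i,w_i,s_i,\nabla s_i$ at a common point for all $i$. For hinge problems this takes time linear in the size of the data. The *size* of a subproblem is the number of indices $i$ that enter it nonlinearly.

## 4 CushionWS working set algorithm

### 4.1 Iterates and gap

CushionWS maintains points $x,y$, a lower bound $L$ and a gap $\Delta$. Initially these are $x_0,y_0,L_0$ and $\Delta_0=4D/3$. In each iteration we set
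$$\mu=\Delta/(4k),\qquad F=\psi+\sum_i\hat\phi_i,\qquad P(c)=\sum_iw_i(c).$$
The algorithm preserves the invariants
$$L+\tfrac12\|x-x^\star\|^2\le f^\star,\qquad F(y)\le L+\Delta.\tag{6}$$
Together with (4) and Lemma 3.1(a, b), these give
$$F(x^\star)\le f^\star+\Delta/4,\qquad F\ge L+P(c)/6\ \text{ on }B(c,2r).\tag{7}$$
In particular, $P(y)\le6\Delta$.

### 4.2 Selecting the working set

Each iteration uses a progress parameter with
$$0<\xi\le\min\Bigl\{\tfrac18,\ \bigl(r^2/(128\Delta)\bigr)^{1/3}\Bigr\}.\tag{8}$$
For fixed $p$, this is the same relation between progress and radius as in BlitzWS, up to constants. Put $\beta=8\xi$ and $\rho=\beta\sqrt{2\xi\Delta}$, so that $\rho\le r$.

Let $c(\theta)=y+\theta(x-y)$. If $P(c(\beta))\le9\Delta$, take $\theta=\beta$. Otherwise we call the iteration *blocked*, and bisect $[0,\beta]$ to find $\theta<\theta'$ with
$$P(c(\theta))\le9\Delta<P(c(\theta')),\qquad\|c(\theta)-c(\theta')\|\le r.$$
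In both cases set $c=c(\theta)$ and $B=B(c,\rho)$.

The working set is $W=\{i:w_i(c)=\mu\}$. It satisfies $|W|\le9\Delta/\mu=36k$. For $i\notin W$, take $s_i$ from Lemma 3.1(c) with $\delta=\xi/9$, and define
$$E=\psi+\sum_{i\in W}\hat\phi_i,\qquad S=\sum_{i\notin W}s_i,\qquad\Lambda=\sum_{i\notin W}\Lambda_i,\qquad\nu=\beta^2\Lambda.$$
Then $E+S\le F$ everywhere, and $F\le E+S+\xi\Delta$ on $B$. Since $P(c)\le9\Delta$, we also have
$$\nu\le\bar\nu:=\begin{cases}576\,\xi^2\Delta/\tau^2&\text{for hinge problems,}\\ 5184\,\xi\Delta/r^2&\text{otherwise.}\end{cases}\tag{9}$$

### 4.3 Making progress from above or from below

Linearizing $S$ at a point $z$ gives a 1-strongly convex minorant of $F$:
$$M_z(u)=E(u)+S(z)+\langle\nabla S(z),u-z\rangle.$$
The *lower subproblem* at $z$ tries to raise $L$. It minimizes
$$g_z(u)=\max\bigl\{L+\tfrac12\|u-x\|^2,\ M_z(u)-\Delta/4\bigr\}$$
over $\mathbb R^n$. By (6) and (7), $g_z(x^\star)\le f^\star$.

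A good choice of $z$ is an approximate minimizer over $B$ of
$$\Phi(u)=E(u)+S(u)+\|u-c\|^2/(2\beta^2).$$
Write $e(z)=\Phi(z)-\min_B\Phi$ and $e_*=\xi\Delta/(1+\nu)$.

**Lemma 4.1 (Progress on one side).** *Assume (4), (6) and (8). If $z\in B$ and $e(z)\le e_*$, then either $F(z)\le L+(1-\xi)\Delta$ or $\min g_z\ge L+\xi\Delta$. If $E\equiv\infty$ on $B$, the second alternative holds for every $z$.*

We cannot minimize $\Phi$ directly, because it involves all $m$ terms. Instead we draw $q=\lceil20\nu\rceil$ independent indices $i_1,\dots,i_q\notin W$ with probabilities $\pi_i=\Lambda_i/\Lambda$. The *upper subproblem* at $z$ minimizes
$$\hat\Phi(u)=M_z(u)+\frac{\|u-c\|^2}{2\beta^2}+\frac1q\sum_{j=1}^qR_{i_j}(u)$$
over $B$, where $R_i(u)=\bigl(s_i(u)-s_i(z)-\langle\nabla s_i(z),u-z\rangle\bigr)/\pi_i$. The first upper subproblem of each iteration omits the sampled sum.

**Lemma 4.2 (Sampled subproblems).** *Let $\nu>0$, $z\in B$ and $\Phi(z)<\infty$. The minimizer $\hat z$ of $\hat\Phi$ over $B$ satisfies $\mathbb E\,e(\hat z)\le e(z)/2$.*

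We prove these lemmas in Appendices C and D.

### 4.4 Approximate subproblem solutions

Let $\epsilon\in[0,1)$. For a lower subproblem, the solver may return any pair $(x',L')$ such that
$$L'+\tfrac12\|u-x'\|^2\le g_z(u)\ \text{ for all }u,\qquad L'\ge\min g_z-\epsilon\xi\Delta.$$
For an upper subproblem, it may return any point of $B$ whose value is within $\zeta=\xi\Delta/(8+8\nu)^4$ of the minimum. Exact solutions meet both requirements with $\epsilon=0$.

### 4.5 CushionWS definition and convergence guarantee

**Algorithm 1 (CushionWS).** For $t=1,2,\dots$:

1. Choose $\xi=\xi_t$ satisfying (8) and $\epsilon=\epsilon_t$. Compute $c$ and $W$ as in §4.2. Set $z\gets c$.
2. Solve the lower subproblem at $z$. If $L'\ge L+(1-\epsilon)\xi\Delta$, set $x\gets x'$ and $L\gets L+(1-\epsilon)\xi\Delta$, and go to step 4.
3. Solve the upper subproblem at $z$, and replace $z$ by the result. If $F(z)\le L+(1-\xi)\Delta$, set $y\gets z$ and go to step 4. Otherwise return to step 2.
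4. Set $\Delta\gets(1-(1-\epsilon)\xi)\Delta$.

We write $x_t,y_t,\Delta_t$ for the values after iteration $t$, and $\bar\nu_t$ for the bound (9) during that iteration.

**Theorem 4.3 (Convergence and size bounds for CushionWS).** *For any instance of (P) and any $k,\tau$ satisfying (4), each iteration of Algorithm 1 ends almost surely, and the following hold.*

*(i) For every $T$,*
$$f(y_T)-f^\star+\tfrac12\|x_T-x^\star\|^2\ \le\ \Delta_T=\tfrac43D\prod_{t=1}^T\bigl(1-(1-\epsilon_t)\xi_t\bigr).$$

*(ii) Every subproblem of iteration $t$ has size at most $36k+\lceil20\bar\nu_t\rceil$. This is $36k+O(1/\xi_t)$ for hinge problems and $36k+O(1/\xi_t^2)$ in general.*

*(iii) Iteration $t$ uses $O(\log(2+\Delta_{t-1}/r^2))$ passes and subproblems in expectation. If $\bar\nu_t\le1/2$, it uses no randomness and at most three subproblems.*

We prove the theorem in Appendix E. All its constants are absolute. Parts (i) and (ii) hold for every outcome of the sampling.

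### 4.6 Choosing algorithmic parameters

A user can specify only the size parameter $k$. The algorithm then takes the largest $\xi_t$ for which $\bar\nu_t\le k$, finishes with one safe screening step, and searches for $\tau$ by halving. Appendix F gives the details.

**Corollary 4.4 (Exact solution within a size budget).** *Given $k\ge1$, this procedure uses only subproblems of size at most $57k$. Let $\tau$ be any value satisfying (4), not known to the procedure, and let $\kappa=2+D/\tau^2$. If the screened subproblems are solved exactly, the procedure returns $x^\star$ with a certificate of optimality. The expected number of passes and subproblems is*
$$O\Bigl(\bigl(\kappa^{1/3}+\sqrt{\kappa/k}\bigr)\log\kappa\Bigr)$$
*for hinge problems. In general it is $O\bigl((\kappa^{1/3}+\kappa/k)\log\kappa\bigr)$, with a constant depending only on $p$.*

For hinge problems with $k\ge\kappa^{1/3}$, this matches the iteration bound of BlitzWS at radius $\tau$ up to one logarithm, while the guaranteed size falls from $m$ to $O(k)$. The lasso bound in §1 follows from (3) with $k=s+1$ and $\tau=\gamma/\ln m$.

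### 4.7 Relation to prior algorithms

**Working sets and screening.** The formulation (P) and the two iterates come from Johnson and Guestrin (2018). The last step in the proof of Lemma 4.1 adapts their convexity argument. Later solvers such as Celer (Massias et al., 2018) and skglm (Bertrand et al., 2022) have convergence proofs for growing working sets. Identification results (Nutini et al., 2019; Ndiaye et al., 2020) also use a margin at the solution. They bound the time until the active set is found in terms of a solver's convergence rate, but do not limit the problem size before then.

**Size guarantees.** The closest size bound is due to Cheng and Wong (2025). For a normalized lasso with an $s$-sparse solution and regularization weight $\eta$, they reach error $\varepsilon/\eta^2$ with $O(\varepsilon^{-1}s\log s\log(1/\varepsilon))$ variables per subproblem. Their bound needs no margin but diverges as $\varepsilon\to0$, whereas ours does not depend on accuracy. Sparse iterates are also known under restricted eigenvalue conditions (Xiao and Zhang, 2013), and for PageRank problems, whose matrices have a special sign pattern (Martínez-Rubio et al., 2023; Wei and Yang, 2026). For linear programs, Clarkson (1995) obtains sizes and round counts governed by the dimension.

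**Ball acceleration.** Carmon et al. (2020) show that minimizing over balls of radius $\tau$ leads to iteration counts proportional to $\tau^{-2/3}$, up to logarithms. Carmon et al. (2021) and Karmarkar et al. (2026) combine this with softmax smoothing and randomization. From these works we take the observation that exponentials are stable on small balls and can be subsampled there. They smooth every term, at a scale that shrinks with the target accuracy. Exponential penalties are themselves classical (Cominetti and Dussault, 1994). What is new here is to keep the original terms, fix the scale $\tau$, and use the penalty to transfer the sparsity of the solution to the iterates.

**Sampling.** Lemma 4.2 combines variance reduction (Johnson and Zhang, 2013) with a standard stability argument (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Chapter 13). A similar combination appears in arXiv:2612.46078. We claim no novelty for this lemma and prove it for completeness.

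## 5 A lower bound on the number of passes

Consider the lasso dual: minimize $\frac12\|x-b\|^2$ subject to $|\langle A_i,x\rangle|\le1$, starting from $x_0=b$ and $y_0=0$. A *span method with budget $K$* knows $b$ and the feature norms, and learns a feature by *opening* it. In each round it chooses a point in the span of $b$ and the opened features, and sees the inner products of that point with all features. It then opens every feature with a nonzero inner product, and at most $K$ others. Its output also lies in this span.

With exact subproblem solutions, this model includes BlitzWS as long as its working sets have size at most $K$. It also includes CushionWS with $K=57k$, because the two cushion gradients of an unopened feature cancel.

**Theorem 5.1 (Lower bound for span methods).** *For all integers $\ell\ge3$ and $K\ge1$, there is a lasso dual with $m=O(K\ell^2)$ constraints and $D=\ell^3$ that satisfies (4) with $k=2\ell$ and $\tau=1/(\sqrt2\ln m)$. If its features are listed in uniformly random order, every span method with budget $K$ fails to output $x^\star$ within $\ell-2$ rounds with probability at least $1/2$.*

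We prove this in Appendix G. On this instance $\ell=\Omega(\kappa^{1/3}/\log^{2/3}m)$, and Corollary 4.4 gives $O(\ell\log^2m)$ passes. Thus the exponent $1/3$ cannot be improved within this model, even with a budget polynomially larger than $k$.

## 6 Discussion

We showed that guaranteed progress is compatible with subproblems whose size is governed by the solution. The guarantee has some costs. Compared with BlitzWS, an iteration may solve logarithmically many subproblems, to tighter tolerances, and these contain cushions and a ball constraint or a maximum. The gap $\Delta_t$ is a valid bound only under (4), although the final certificate is unconditional. For terms other than hinges, the cost of a pass depends on how easily the cushions can be evaluated.

We have not optimized constants or run experiments. Whether the terms $\sqrt{\kappa/k}$ and $\kappa/k$ are necessary for small budgets remains open.

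## Appendix A. Proof of Proposition 2.1

For $u\in\mathbb R^{m+1}$, take the constraint $u_1\ge1$ and the $m-1$ *decoys*
$$3u_1-2u_2+u_j\ge2,\qquad j=3,\dots,m+1.$$
No constraint is redundant, because each decoy has a private coordinate. The solution is $x^\star=(1,0,\dots,0)$. Take $x_0=0$ and $y_0=(3,3,0,\dots,0)$, so that $D=9$. Apart from the first constraint at $x^\star$, every boundary is at distance at least $1/\sqrt{14}>1/4$ from both $x^\star$ and $y_0$. By (3), both soft counts are at most $2$.

The first capsule is the convex hull of two open balls of some radius $R$, with centers of the form $(t,t,0,\dots,0)$. No constraint is tight at $x_0$. The first constraint is therefore selected exactly when $t-1<R$ for one of the centers. Each decoy is selected exactly when $t-2<\sqrt{14}R$ for one of the centers. The first condition implies the second, so the first working set either contains all decoys or is empty.

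If it is empty, then $x_1=0$ and the line search gives $y_1=(2,2,0,\dots,0)$. For every $\xi_2>0$, the second capsule contains $(1-\beta)y_1$ for all small $\beta>0$, since the equivalence ball with that center has positive radius. These points violate every decoy, so all decoys are selected. ∎

## Appendix B. Proof of Lemma 3.1

### B.1 Hinge terms

Use (5), and view $\hat\phi_i$, less its affine part, as a function of $u=\langle a_i,x\rangle-b_i$. It is convex on each side of zero. If $G_i<\infty$, its slope jumps at zero by $G_i-2\mu_i/\tau\ge0$. So $\hat\phi_i$ is closed and convex, and (a) is immediate.

On $B(c,2r)$ we have $d_i\le(d_i(c)-r)_++3r$. Since $e^{3r/\tau}=e^{3/2}<6$, this proves (b).

If $w_i(c)<\mu$, then either $d_i(c)>r$, or $\mu_i=G_i\tau/2$ and the jump vanishes. In both cases the function is differentiable on the interval of values that $u$ takes on $B(c,r)$, and its derivative is $w_i(c)/\tau^2$-Lipschitz there. Extending it beyond this interval by its tangent lines gives $s_i$, which equals $\hat\phi_i$ on $B(c,r)$. This proves (c).

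### B.2 General terms

Drop the index $i$. Let $\alpha(g)$ be the distance from $g\in\mathbb R^n$ to the set of slopes of the linear pieces, and let $\phi^*$ be the conjugate of $\phi$. For $\sigma\ge0$, define
$$\phi_\sigma(x)=\sup_g\bigl\{\langle g,x\rangle-\phi^*(g)+\min\{\mu,\sigma\alpha(g)\}\bigr\},\qquad\hat\phi=\int_0^\infty\phi_\sigma\,\omega(\sigma)\,d\sigma,$$
where $\omega(\sigma)=\sigma e^{-\sigma/\tau}/\tau^2$ is a probability density. Each $\phi_\sigma$ is closed and convex, lies between $\phi_0=\phi$ and $\phi+\mu$, and is nondecreasing in $\sigma$ and $\mu$. So $\hat\phi\ge\phi$ is convex, nondecreasing in $\mu$, and closed by Fatou's lemma. Define
$$w(c)=\min\Bigl\{\mu,\ \inf_{h\le\hat\phi,\ h\text{ affine}}\ \sup_{B(c,2r)}(\hat\phi-h)\Bigr\}.$$

Parts (a) and (b) are trivial where $\phi=\infty$. Fix $u$ with $\phi(u)<\infty$, and put $Y(g)=\phi(u)+\phi^*(g)-\langle g,u\rangle$. This function is closed and convex, with infimum zero. Let
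$$J_\sigma=\phi_\sigma(u)-\phi(u)=\sup_g\bigl\{\min\{\mu,\sigma\alpha(g)\}-Y(g)\bigr\},\qquad J=\hat\phi(u)-\phi(u).$$

**Part (a).** Let $d=d_i(u)$. Restricting the supremum that defines $\phi^*$ to the ball on which $\phi$ is affine gives $Y(g)\ge d\,\alpha(g)$. Hence $J_\sigma\le\mu(1-d/\sigma)_+$. Integrating against $\omega$ gives $J\le\mu e^{-d/\tau}$.

**Part (b).** Let $u\in B(c,2r)$ and $\eta=\tau/8=32p^2r$. If $J_\eta>\mu/4$, then
$$J\ge\frac\mu4\int_\eta^\infty\omega=\frac\mu4\cdot\frac98e^{-1/8}\ge\frac\mu6,$$
and we are done.

Assume now that $J_\eta\le\mu/4$. Then $Y\ge3\mu/4$ outside a bounded set, so $Y(g_0)=0$ for some $g_0$. Thus $h(v)=\phi(u)+\langle g_0,v-u\rangle$ is a minorant of $\phi$. We claim that for $\|v-u\|\le4r$ and $\sigma'=\sigma+\eta$,
$$J_{\sigma'}\le\mu/4\quad\Longrightarrow\quad\phi_\sigma(v)-h(v)\le J_{\sigma'}.\tag{10}$$
By the definition of $\phi_\sigma$, it suffices to show that for every $g$ with $Y(g)<\infty$,
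$$\min\{\mu,\sigma\alpha(g)\}+4rl-Y(g)\le J_{\sigma'},\qquad\text{where }l=\|g-g_0\|.\tag{11}$$
Let $g_\theta=g_0+\theta(g-g_0)$ and $b=\max_{\theta\in[0,1]}\alpha(g_\theta)$. Convexity gives $Y(g_\theta)\le\theta Y(g)$. A segment covered by $p$ balls of radius $b$ has length at most $2pb$, so $l\le2pb$.

*Case 1: $\sigma'b\le\mu$.* The left side of (11) is at most $(\sigma+8pr)b-Y(g)$. At the maximizing $\theta$, this is at most $\sigma'\alpha(g_\theta)-Y(g_\theta)\le J_{\sigma'}$.

*Case 2: $\sigma'b>\mu$.* Since $J_{\sigma'}<\mu$, we have $\sigma'\alpha(g_0)<\mu$. Let $\theta>0$ be the least value with $\sigma'\alpha(g_\theta)=\mu$. Write $1/\theta=1+t$ and $j=J_{\sigma'}/\mu\le1/4$. Then
$$Y(g)\ge(1+t)Y(g_\theta)\ge(1+t)(1-j)\mu.$$
The covering bound for the segment $[g_0,g_\theta]$ gives $\theta l\le2p\mu/\sigma'$. Consequently
$$\alpha(g)\le\alpha(g_\theta)+t\theta l\le\frac{(1+2pt)\mu}{\sigma'},\qquad\frac{4rl}\mu\le\frac{(1+t)\eta}{4p\sigma'}\le\frac\eta{4p\sigma'}+\frac t4.$$
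A minimum is at most a weighted average, so
$$\frac{\min\{\mu,\sigma\alpha(g)\}}\mu\le1-\frac1{4p}+\frac{\sigma(1+2pt)}{4p\sigma'}\le1-\frac\eta{4p\sigma'}+\frac t2.$$
The left side of (11), divided by $\mu$, is therefore at most
$$1+\tfrac34t-(1+t)(1-j)=j-t(\tfrac14-j)\le j.$$
This proves (10).

If instead $J_{\sigma+\eta}>\mu/4$, then (10) with $\sigma=0$ gives $\phi_\sigma(v)-h(v)\le\mu+J_\eta\le5J_{\sigma+\eta}$. So $\phi_\sigma(v)-h(v)\le5J_{\sigma+\eta}$ for every $\sigma$. Since $\omega(\sigma)\le e^{1/8}\omega(\sigma+\eta)$, integration yields $\hat\phi-h\le5e^{1/8}J\le6J$ on $B(u,4r)\supseteq B(c,2r)$. Hence $w(c)\le6J$.

**Part (c).** Write $w=w(c)<\mu$. If $w=0$, then $\hat\phi$ is affine on $B(c,2r)$, and we take $s$ to be that affine function. Otherwise choose an affine $h\le\hat\phi$ with $\hat\phi-h\le\sqrt2w$ on $B(c,2r)$. With $\Lambda=w/(\delta r^2)$, set
$$s(x)=h(x)+\min_v\bigl\{(\hat\phi-h)(v)+\tfrac\Lambda2\|x-v\|^2\bigr\}.$$
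The second term is a Moreau envelope, so $s\le\hat\phi$ is convex with $\Lambda$-Lipschitz gradient. At $x\in B(c,r)$, the function $\hat\phi-h$ has a subgradient $g$, and $\|g\|\le\sqrt2w/r$ because its values on $B(x,r)$ lie in $[0,\sqrt2w]$. Therefore $s(x)\ge\hat\phi(x)-\|g\|^2/(2\Lambda)\ge\hat\phi(x)-\delta w$. ∎

## Appendix C. Proof of Lemma 4.1

Let $U=L+\Delta$ and $\Psi_z(u)=M_z(u)+\|u-c\|^2/(2\beta^2)$. This function is $\beta^{-2}$-strongly convex, and
$$\Psi_z(u)\le\Phi(u)\le\Psi_z(u)+\tfrac\Lambda2\|u-z\|^2.\tag{12}$$
We first show that, unless the first alternative holds,
$$M_z>U-\theta\Delta/2\quad\text{on }B.\tag{13}$$
This is trivial if $E\equiv\infty$ on $B$. Otherwise, suppose that $e(z)\le e_*$ and $F(z)>U-\xi\Delta$. Let $u\in B$ and $a=1/(1+\nu)$. By (12) and strong convexity,
$$\min_B\Phi\le\Phi(z+a(u-z))\le(1-a)\Phi(z)+a\Psi_z(u)+\tfrac a2\bigl(\Lambda a-\beta^{-2}(1-a)\bigr)\|u-z\|^2.$$
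The last coefficient is zero, so $\Psi_z(u)\ge\Phi(z)-\xi\Delta$. Since $\rho^2/(2\beta^2)=\xi\Delta$ and $\Phi(z)\ge F(z)-\xi\Delta$, we obtain
$$M_z\ge F(z)-3\xi\Delta\quad\text{on }B.$$
If the iteration is not blocked, the right side exceeds $U-4\xi\Delta=U-\theta\Delta/2$. If it is blocked, then $B\subseteq B(c(\theta'),2r)$, and (7) gives $F(z)\ge U+\Delta/2$. The right side is then at least $U+\Delta/8$. This proves (13).

Now suppose that $g_z(v)<L+\xi\Delta$ for some $v$. Then $\|v-x\|<\sqrt{2\xi\Delta}$, so the point
$$u=(1-\theta)y+\theta v=c+\theta(v-x)$$
lies in $B$. Also $M_z(v)<L+\xi\Delta+\Delta/4\le U-\Delta/2$, and $M_z(y)\le F(y)\le U$. Convexity gives $M_z(u)\le U-\theta\Delta/2$, which contradicts (13). ∎

## Appendix D. Proof of Lemma 4.2

For a convex $h$ with $\Lambda$-Lipschitz gradient, write $V_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. We use two standard facts. First (Nesterov, 2004, Theorem 2.1.5),
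$$\|\nabla h(u)-\nabla h(v)\|^2/(2\Lambda)\le V_h(u,v)\le\tfrac\Lambda2\|u-v\|^2.$$
Second, if $v$ minimizes the sum of $h$ and a convex function, then the value of this sum at $u$ exceeds its minimum by at least $V_h(u,v)$.

Each $R_i$ is convex with $\Lambda$-Lipschitz gradient, and $\nabla R_i(z)=0$. Put $R=\mathbb ER_{i_1}$ and $\hat R=\frac1q\sum_jR_{i_j}$. Terms with $\Lambda_i=0$ are affine, so $\Phi=\Psi_z+R$ and $\hat\Phi=\Psi_z+\hat R$.

Let $z^\circ$ minimize $\Phi$ over $B$, and let $A=\mathbb E[\hat\Phi(z^\circ)-\hat\Phi(\hat z)]\ge0$. The two facts, with symmetry among the samples, give
$$\mathbb E\|\nabla R_{i_1}(z^\circ)\|^2\le2\Lambda V_R(z,z^\circ)\le2\Lambda e(z),$$
$$\mathbb E\|\nabla R_{i_1}(\hat z)-\nabla R_{i_1}(z^\circ)\|^2\le2\Lambda\,\mathbb EV_{\hat R}(z^\circ,\hat z)\le2\Lambda A.$$
Hence $Q:=\mathbb E\|\nabla R_{i_1}(\hat z)\|^2\le4\Lambda(e(z)+A)$.

Let $\hat z'$ be the minimizer when $i_1$ is replaced by an independent copy $i'$. The part common to the two objectives, including the constraint $u\in B$, is $\beta^{-2}$-strongly convex. It has subgradient $-\nabla R_{i_1}(\hat z)/q$ at $\hat z$, and subgradient $-\nabla R_{i'}(\hat z')/q$ at $\hat z'$. Strong monotonicity gives
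$$\mathbb E\|\hat z-\hat z'\|^2\le4\beta^4Q/q^2.$$
The point $\hat z'$ is independent of $i_1$ and has the same law as $\hat z$. By smoothness, Cauchy–Schwarz and $\nu/q\le1/20$,
$$\mathbb E[R(\hat z)-\hat R(\hat z)]=\mathbb E[R_{i_1}(\hat z')-R_{i_1}(\hat z)]\le\frac{2\beta^2Q}q\Bigl(1+\frac\nu q\Bigr)\le\frac{8\nu}q\Bigl(1+\frac\nu q\Bigr)(e(z)+A)\le\frac{e(z)+A}2.$$
Finally, $\mathbb E\hat\Phi(z^\circ)=\Phi(z^\circ)$, so $\mathbb E\,e(\hat z)=\mathbb E[R(\hat z)-\hat R(\hat z)]-A\le e(z)/2$. ∎

## Appendix E. Proof of Theorem 4.3

**Part (i).** Initially, the first invariant in (6) holds because $x_0$ minimizes a 1-strongly convex minorant of $f$. The second holds because $F(y_0)\le f(y_0)+\Delta_0/4=L_0+\Delta_0$.

If step 2 succeeds, then $L'+\frac12\|x'-x^\star\|^2\le g_z(x^\star)\le f^\star$, the new $L$ is at most $L'$, and $L+\Delta$ is unchanged after step 4. If step 3 succeeds, then $x$ and $L$ are unchanged, and $F(z)$ is at most the new value of $L+\Delta$. In both cases $\mu$ decreases, which cannot increase $F$ by Lemma 3.1(a). So (6) is preserved. Adding its two inequalities and using $f\le F$ proves (i).

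**Part (ii).** A subproblem involves nonlinearly only the indices in $W$ and at most $\lceil20\nu\rceil$ sampled indices. We showed in §4.2 that $|W|\le36k$ and $\nu\le\bar\nu$. By (8), $\bar\nu\le9/(8\xi)$ for hinge problems and $\bar\nu\le41/\xi^2$ otherwise.

**Part (iii).** Strong convexity and (6) give $\|y-x^\star\|^2+\|x-x^\star\|^2\le2\Delta$, so $\|x-y\|\le2\sqrt\Delta$. Bisection therefore takes $O(\log(2+\Delta/r^2))$ passes.

If $E\equiv\infty$ on $B$, the first lower subproblem succeeds by Lemma 4.1. Otherwise all upper subproblems are feasible. Let $z_1,z_2,\dots$ be their outputs. By Lemma 4.1, once $e(z_j)\le e_*$, the iteration ends either immediately or after the next lower subproblem.

The first upper subproblem minimizes $\Psi_c$. By (12),
$$e(z_1)\le\zeta+\Lambda\rho^2/2=\zeta+\nu\xi\Delta\le(1+\nu)^2e_*.$$
If $\nu\le1/2$, then $\zeta+\nu\xi\Delta\le e_*$, which proves the last claim of (iii).

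For a later upper subproblem, the output $z_{j+1}$ is within distance $\beta\sqrt{2\zeta}$ of the exact minimizer $\hat z$. On $B$, the gradient of $R-\hat R$ has norm at most $4\Lambda\rho$. Thus
$$\Phi(z_{j+1})-\Phi(\hat z)\le\zeta+4\Lambda\rho\beta\sqrt{2\zeta}=\zeta+8\nu\sqrt{\zeta\xi\Delta}\le e_*/8.$$
By Lemma 4.2, whenever $e(z_j)>e_*$, the conditional expectation of $e(z_{j+1})$ is at most $\frac58e(z_j)$.

Let $X_j=e(z_j)$ if $z_j$ is computed and $e(z_j)>e_*$, and let $X_j=0$ otherwise. Then $\mathbb EX_{j+1}\le\frac58\mathbb EX_j$. By Markov's inequality, $z_{j+1}$ is computed with probability at most $(5/8)^{j-1}(1+\nu)^2$. The expected number of subproblems is therefore $O(\log(2+\nu))$. Each needs $O(1)$ passes, and $\nu=O(\Delta/r^2)$. ∎

## Appendix F. Proof of Corollary 4.4

**Known $\tau$.** Use $\epsilon_t\le1/2$ and the largest $\xi_t$ that satisfies (8) and $\bar\nu_t\le k$. Subproblems then have size at most $36k+\lceil20k\rceil\le57k$. Let $a=1/2$ for hinge problems and $a=1$ otherwise. Halving a gap $\Delta$ takes
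$$O\bigl(1+(\Delta/r^2)^{1/3}+(\Delta/(kr^2))^a\bigr)$$
iterations. Summing over halvings, we reach $\Delta\le\tau^2/2$ after $O(\kappa^{1/3}+(\kappa/k)^a)$ iterations.

Now $\|x-x^\star\|\le\tau$. Form $\tilde f\le f$ by replacing each $\phi_i$ with $d_i(x)>\tau$ by its linear piece at $x$. The remaining terms have $d_i(x^\star)\le2\tau$, so there are at most $e^2k$ of them. The functions $\tilde f$ and $f$ agree near $x^\star$, so the minimizer $\tilde x$ of $\tilde f$ is $x^\star$. We check that $f(\tilde x)=\tilde f(\tilde x)$. This equality proves optimality whether or not (4) holds.

By Theorem 4.3(iii), the expected number of passes and subproblems is at most $b(\kappa)=C(\kappa^{1/3}+(\kappa/k)^a)\log\kappa$, for a constant $C$ depending only on $p$.

**Unknown $\tau$.** For $j=0,1,\dots$, run the procedure above with $\tau_j=2^{-j}\sqrt D$, and let $b_j=b(2+4^j)$. Abandon the run if a step cannot be carried out, a subproblem would exceed size $57k$, the count exceeds $16b_j$, or the final check fails.

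Let $j_0$ be the first index with $\tau_{j_0}\le\tau$. Then $b_{j_0}=O(b(\kappa))$. Since $N_\tau$ is nondecreasing in $\tau$, every run with $j\ge j_0$ satisfies (4), and is abandoned with probability at most $1/16$ by Markov's inequality. Since $2^{1/3}\le b_{j+1}/b_j\le8$, the expected total is $O(b_{j_0})$. ∎

## Appendix G. Proof of Theorem 5.1

We use a chain in the manner of Nesterov (2004), hidden among many other terms as in Carmon et al. (2021).

Let $b_j=\ell$ for $j\le\ell$, let $b_j=-\ell$ for $\ell<j\le2\ell$, and let $b$ vanish on $5K\ell^2$ further coordinates. The *chain features* are $A_j=e_j-e_{j+1}$ for $1\le j<2\ell$, where $e_j$ is a coordinate vector. Each further coordinate $j$ gives a *decoy* $\sqrt2e_j$. All features have the same norm, and $D=\frac12\|b\|^2=\ell^3$.

Let $x^\star_j=\ell+\frac12-j$ for $j\le2\ell$, with zeros elsewhere. This point is feasible, and $\langle A_j,x^\star\rangle=1$ for every chain feature. Moreover,
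$$b-x^\star=\sum_{j<2\ell}\lambda_jA_j,\qquad\lambda_j=\sum_{i\le j}(b_i-x_i^\star)>0.$$
So $x^\star$ is optimal. Exactly $2\ell-1$ half-spaces are active, and all other boundaries are at distance at least $1/\sqrt2$. By (3), $N_\tau(x^\star)\le2\ell$, and $N_\tau(0)\le N_\tau(x^\star)$ by §3.2.

Consider the first $\ell-2$ rounds. Unopened features have shown only zero inner products. Given the history, they are therefore uniformly distributed among the unopened positions. A decoy is orthogonal to $b$ and to all other features, so it is opened only by choice. At most $K\ell$ choices are made, so at least $4K\ell^2$ decoys stay unopened. Each choice thus hits the chain with probability at most $2\ell/(4K\ell^2)$. With probability at least $1/2$, no choice does.

Assume this event. Only $A_\ell$ has a nonzero inner product with $b$, and each chain feature is orthogonal to all other features except its neighbors. By induction, every chain feature opened in the first $t$ rounds has $|j-\ell|\le t-1$. After $\ell-2$ rounds, $A_1$ and $A_2$ are still unopened. The output is then orthogonal to $A_1$, whereas $\langle A_1,x^\star\rangle=1$. ∎
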